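# A Defeasible Calculus for First-Order Erotetic Inferences, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** What an agent learns can cancel its license to inquire. Millson (2020) models this with a propositional sequent calculus for question evocation and strong regular erotetic implication. We show that his adequacy theorem for the second relation needs repair, and we prove a more general one. We work in classical first-order logic with identity, with finite sets of premises, models in which every object has a name, and questions that may have infinitely many direct answers. We give a finitary, cut-free, defeasible calculus that is sound and complete for evocation and for regular, strong regular, and general erotetic implication. It is also sound for Wiśniewski's strong implication, and complete for it when the implying question queries at most one variable. This restriction is unavoidable. Strong implication is $\Sigma^p_2$-complete in propositional logic, $\Sigma^0_2$-complete with one queried variable, and $\Sigma^1_2$-complete with two. In the last case, no calculus with finite, arithmetically definable proofs captures it. We also determine the exact complexity of the other four relations.

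## 1. Inquiry, Defeat, and Proof

Someone who finds the vase broken may reasonably wonder who broke it, and may pursue the matter by asking further questions. Once the culprit is known, those questions lose their point. Norms of this kind are called *zetetic* (Friedman, 2020). They matter to epistemologists, and to anyone designing an artificial agent that must decide what to ask next.

Inferential Erotetic Logic (IEL) describes such reasoning semantically (Wiśniewski, 1995, 2013). Statements may *evoke* a question, and one question may *erotetically imply* another on the basis of some statements (hereafter: e-implication). An e-implication is *regular* if each answer to the new question settles the old one. In the *general* case, an answer need only confine the old question to a proper subset of its answers. The implication is *strong* if that confinement is news to the agent (Wiśniewski, 1994).

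The proof theory of these relations is less developed. Wiśniewski (2016) axiomatizes propositional evocation, and Meheus (2001) treats evocation in adaptive logic. Cordes (2021) points out that propositional e-implication can be put into a calculus in a straightforward way, and proves that first-order evocation has no proof system of the ordinary kind. Leifman (2025) offers a decision procedure for e-implication. Millson (2019), building on Piazza and Pulcini (2017), attaches *defeaters* to sequents and counts a derivation as a proof only if it is undefeated.

The work closest to ours is Millson (2020). Its main theorems state that a propositional calculus, $\mathsf{SC}^?$, is decidable, and is sound and complete for evocation and for strong regular e-implication. An extension to non-regular inferences is suggested there without proof. The theorem on e-implication, however, fails in both directions as stated (Examples 1 and 2 below).

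We repair that theorem and extend it to non-regular inferences and to first-order questions such as "Who broke the vase?" Such a question has infinitely many answers. Entailment of a set of answers is not compact, and strong implication quantifies over uncountably many such sets. We show that, over models in which every object is named, finite derivations nevertheless suffice. The one exception is strong implication by a question that queries two or more variables, and there we prove that no calculus with finite, arithmetically definable proofs is adequate. Cordes's theorem is no obstacle to the positive result, because being undefeated is not a decidable property of derivations. We know of no earlier complete calculus for first-order strong implication, and of no earlier determination of its complexity, even in the propositional case.

We first define the target relations (§2) and the calculus (§3). We then prove soundness and completeness, locate each relation in the appropriate complexity hierarchy, and derive the limitative results (§4). A worked example (§5) and some open directions (§6) follow.

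## 2. Erotetic Inferences

Our language is first-order with identity. It has countably many predicate and function symbols of every arity, including propositional atoms $p,q,u,\dots$. Its individual constants form an infinite list of *names* $N=\{n_0,n_1,\dots\}$. Sentences are called *d-wffs*. Throughout, $X$ and $Z$ are **finite** sets of d-wffs, while $Y$ may be infinite. Empty disjunctions are false and empty conjunctions true.

**Definition 1 (Questions).** A *question*, or *e-wff*, is an expression $Q=?\{A_1,\dots,A_n\}$ whose *constituents* $A_i$ are distinct formulas, possibly with free variables. The set $dQ$ of *direct answers* consists of the sentences obtained from a constituent by substituting names for its free variables. We require $|dQ|\ge2$. The *width* of $Q$ is the greatest number of free variables in a constituent. We write $!Q$ for the disjunction of the existential closures of the constituents.

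The questions of $\mathsf{SC}^?$ are those with propositional constituents, and they have width zero. "Who broke the vase?" is $?\{Vx\}$, and "Who, if anyone, broke it?" is $?\{Vx,\neg\exists xVx\}$. Both have width one. "Who saw whom?" is $?\{Rxy\}$, of width two.

**Definition 2 (Entailment).** A *model* is a structure in which every element is denoted by a name. We write $X\vDash Y$ if every model of $X$ makes some member of $Y$ true.

The restriction to such models ensures that $\exists xVx$ entails the set of answers to $?\{Vx\}$. It entails no finite subset of them, so compactness fails.

Permutations of $N$ act on formulas in the obvious way. For finite $C\subseteq N$, let $\mathrm{Fix}(C)$ be the set of permutations that fix each member of $C$. If $Q$ has width $w$, let $d_CQ$ be the finite set of direct answers obtained by substituting only names in $C$ and the first $w$ names outside $C$.

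**Fact 1.**

1. For finite $Y$, $X\vDash Y$ holds iff $\bigvee Y$ is an ordinary first-order consequence of $X$.
2. A model satisfies $!Q$ iff it satisfies some member of $dQ$.
3. For every permutation $\pi$, $X\vDash Y$ iff $\pi X\vDash\pi Y$.
4. If $C$ contains the names in $Q$, each $\pi\in\mathrm{Fix}(C)$ maps $dQ$ onto itself. Moreover, every direct answer is $\pi B$ for some $\pi\in\mathrm{Fix}(C)$ and $B\in d_CQ$.

For (1), take a countable countermodel in the ordinary sense and use the names absent from $X\cup Y$ to name its elements. The other items are immediate.

**Definition 3 (Evocation).** $X$ *evokes* $Q$ iff $X\vDash dQ$ and $X\nvDash A$ for every $A\in dQ$.

**Definition 4 (E-implication).** Each of the following relations between $X$, $Q$ and $Q'$ requires that $X,A\vDash dQ'$ for every $A\in dQ$, or equivalently that $X,{!Q}\vDash{!Q'}$. Their further requirements are these.

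- *Regular*, $X\mid Q\twoheadrightarrow_r Q'$: for each $B\in dQ'$ there is $A\in dQ$ with $X,B\vDash A$.
- *Strong regular*, $X\mid Q\twoheadrightarrow_{sr}Q'$: the regular condition holds, and $X\nvDash A$ for every $A\in dQ$.
- *General*, $X\mid Q\twoheadrightarrow_g Q'$: for each $B\in dQ'$ there is a nonempty $Y\subsetneq dQ$ with $X,B\vDash Y$.
- *Strong*, $X\mid Q\twoheadrightarrow_s Q'$: for each $B\in dQ'$ there is a nonempty $Y\subsetneq dQ$ with $X,B\vDash Y$ and $X\nvDash Y$.

When a set $Y$ as in the last clause exists, we say that $B$ *narrows* $Q$ given $X$.

The relation $\twoheadrightarrow_{sr}$ is the one studied by Millson (2020). It is contained in Wiśniewski's relation $\twoheadrightarrow_s$. These two relations and evocation are nonmonotonic in $X$, whereas $\twoheadrightarrow_r$ and $\twoheadrightarrow_g$ are monotonic.

## 3. The Calculus $\mathsf{QC}^?$

We begin with a declarative calculus that can handle certain infinite sets of answers. We then define defeat in terms of it and add rules for questions.

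### 3.1. The declarative calculus $\mathsf{QC}$

We need finite descriptions of infinite sets of answers. A description will list finitely many answers and treat the remaining names periodically.

**Definition 5 (Selections).** A *selection* $\sigma$ from $Q$ consists of:

- a finite set $C$ of names, containing those in $Q$;
- a set $Y_0$ of direct answers all of whose names lie in $C$;
- sets $\Theta_0,\dots,\Theta_{m-1}$ of constituents of $Q$ that have free variables, where $m\ge1$, and $m=1$ if $Q$ has width greater than one.

The *color* of the name $n_i$ is $\mathrm{col}(n_i)=i\bmod m$. The set $[\sigma]\subseteq dQ$ consists of $Y_0$ together with every instance of a constituent $A$ in which some substituted name $e\notin C$ satisfies $A\in\Theta_{\mathrm{col}(e)}$.

A set of d-wffs is *presented* if it is finite or of the form $[\sigma]$. In a sequent, such a set is always given by a finite list or by a selection.

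Membership in $[\sigma]$ is decidable. So is the condition $\emptyset\ne[\sigma]\ne dQ$. Indeed, permutations that fix $C$ and preserve colors preserve both $[\sigma]$ and $dQ$. It therefore suffices to inspect the answers formed from $C$ and the first $w$ names of each color outside $C$, where $w$ is the width of $Q$.

**Lemma 1 (Presentation).** *Let $Y\subseteq dQ$.*

1. *If $dQ\setminus Y$ is finite, then $Y$ is presented.*
2. *If $Q$ has width at most one and the finite set $C_0$ contains the names in $Q$, then $\pi Y$ is presented for some $\pi\in\mathrm{Fix}(C_0)$.*

*Proof.* (1) Let $C$ consist of the names in $Q$ and in the omitted answers. Let $Y_0$ be the set of members of $Y$ whose names lie in $C$. Take $m=1$, and let $\Theta_0$ contain all constituents with free variables.

(2) Define the *type* of a name $e\notin C_0$ as the set of constituents $A$ with a free variable such that $A(e)\in Y$. There are finitely many types. Form the finite set $C$ by adding to $C_0$ every name whose type belongs to only finitely many names. Let $\Theta_0,\dots,\Theta_{m-1}$ be the remaining types.

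Choose $\pi\in\mathrm{Fix}(C)$ that maps the names of type $\Theta_j$ bijectively onto the names of color $j$ outside $C$, for each $j$. Let $Y_0$ be the set of members of $Y$ whose names lie in $C$. The other members of $Y$ are exactly the sentences $A(e)$ with $e\notin C$ and $A$ in the type of $e$. Hence $\pi Y=[\sigma]$ for the selection just described. ∎

Entailment of $[\sigma]$ can be tested by a single sentence. Let $x$ be a variable not in $Q$, and write $\bar y$ for the free variables of a constituent $A$. Put

$$I_j(x)\;=\;\bigvee_{A\in\Theta_j}\ \bigvee_{y\text{ in }\bar y}\ \exists\bar y\,(A\wedge y=x).$$

For finite $D\supseteq C$, let $[\sigma]_D$ be the finite set of members of $[\sigma]$ whose names lie in $D$, and put

$$\tau_D(\sigma)\;=\;\bigvee[\sigma]_D\ \vee\ \bigvee_{j<m}\forall x\,I_j(x)\ \vee\ \exists x\Big(\bigwedge_{c\in D}x\ne c\ \wedge\ \bigwedge_{j<m}I_j(x)\Big).$$

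The calculus $\mathsf{QC}$ consists of a standard complete cut-free sequent calculus for classical first-order logic with identity (see Troelstra and Schwichtenberg, 2000), together with the rule

$$\frac{Z\vdash\tau_D(\sigma)}{Z\vdash[\sigma]}\ (\mathsf{Sel})\qquad\text{for finite }D\supseteq C.$$

No other declarative rule applies to a sequent whose succedent is given by a selection.

**Lemma 2 (Soundness and Completeness of $\mathsf{QC}$).** *For presented $Y$, the sequent $Z\vdash Y$ is derivable iff $Z\vDash Y$.*

*Proof.* For finite lists, use Fact 1(1). Now let $Y=[\sigma]$, and let $D\supseteq C$ be finite. We claim that in every model:

$(*)$ some member of $[\sigma]$ is true iff either some member of $[\sigma]_D$ is true, or $I_{\mathrm{col}(e)}(e)$ is true for some $e\notin D$.

If $I_{\mathrm{col}(e)}(e)$ is true with $e\notin D$, then naming the other witnesses gives a true member of $[\sigma]$. Conversely, a true member of $[\sigma]\setminus[\sigma]_D$ is an instance of some $A\in\Theta_{\mathrm{col}(e')}$, with $e'\notin C$ among the substituted names. Some substituted name $e$ lies outside $D$. Either the width is one and $e=e'$, or there is only one color. In both cases $A\in\Theta_{\mathrm{col}(e)}$, so $I_{\mathrm{col}(e)}(e)$ is true. This proves $(*)$.

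($\Rightarrow$) It suffices to show $\tau_D(\sigma)\vDash[\sigma]$. If a member of $[\sigma]_D$ is true, we are done. If $\forall xI_j(x)$ is true, apply $(*)$ to any name of color $j$ outside $D$. If the last disjunct is true, its witness has a name, which must lie outside $D$, and $(*)$ applies to that name.

($\Leftarrow$) Let $D$ consist of $C$ and the names in $Z$. Suppose that a model $M$ satisfies $Z$ but not $\tau_D(\sigma)$. Let $U_j$ be the set of elements of $M$ that fail $I_j$. Each $U_j$ is nonempty and countable, and every element not denoted by a name in $D$ belongs to some $U_j$.

Reinterpret the names outside $D$ so that those of color $j$ denote exactly the elements of $U_j$. Every element still has a name, so the result is a model. The change does not affect $Z$, $[\sigma]_D$ or the formulas $I_j$, whose names lie in $D$. By $(*)$, the new model satisfies $Z$ and no member of $[\sigma]$.

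Thus $Z\vDash[\sigma]$ implies $Z\vDash\tau_D(\sigma)$. Derive $Z\vdash\tau_D(\sigma)$ and apply $\mathsf{Sel}$. ∎

### 3.2. Erotetic Defeat in $\mathsf{QC}^?$

In $\mathsf{SC}^?$, a sequent carries a set $\mathbf S$ of finite sets of d-wffs. It is defeated if its antecedent, with each question $Q$ replaced by $!Q$, entails a member of $\mathbf S$. Theorem 2 of Millson (2020) states that $X\mid Q\twoheadrightarrow_{sr}Q'$ iff $X,Q\vdash_{\mathbf S}Q'$ is provable for some $\mathbf S$ containing the singleton of each answer to $Q$. Two examples show what must be changed.

**Example 1 (Failure of soundness).** Take the defeater sets of the axioms to be empty, as $\mathsf{SC}^?$ permits. From the axiom $\vdash q,\neg q$, the rule ${\vdash}?_1$ gives $\vdash_{\{\{q\},\{\neg q\}\}}?\{q,\neg q\}$. Left weakening and defeater expansion then give

$$?\{p,\neg p\}\vdash_{\{\{q\},\{\neg q\},\{p\},\{\neg p\}\}}\ ?\{q,\neg q\}.$$

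No sequent in this derivation is defeated. Yet $q$ entails no answer to $?\{p,\neg p\}$.

**Example 2 (Failure of completeness).** Let $Q=?\{p,p\wedge q\}$. Then $\emptyset\mid Q\twoheadrightarrow_{sr}Q$. But $Q\vdash_{\mathbf S}Q$ is defeated whenever $\{p\}\in\mathbf S$, since $!Q\vDash p$.

We therefore keep the implying question in a separate position. Weakening cannot introduce it, and the test for defeat does not consult it. Our *erotetic sequents* have three forms:

$$X\vdash_{\mathbf S}Q,\qquad X\mid Q\vdash^r_{\mathbf S}Q',\qquad X\mid Q\vdash^g_{\mathbf S}Q'.$$

Here $\mathbf S$ is a finite set of defeaters in the following sense.

**Definition 6 (Defeat).** A *defeater* is a pair $\langle Y\rangle_C$, with $Y$ presented and $C$ a finite set of names. A set $X$ *triggers* it if $\pi X\vdash Y$ is derivable in $\mathsf{QC}$ for some $\pi\in\mathrm{Fix}(C)$. An erotetic sequent is *defeated* if its declarative antecedent $X$ triggers a member of $\mathbf S$.

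The names outside $C$ thus serve as placeholders. Since $\pi X$ depends on only finitely many values of $\pi$, triggering is computably enumerable (c.e.). With $C$ the set of names in $Q$, define

$$\mathrm{Ans}(Q)=\{\langle\{A\}\rangle_C: A\in d_CQ\}.$$

For propositional $Q$, this is just Millson's set of singletons of answers. Fact 1 and Lemma 2 give the following.

**Fact 2.**

1. If $X$ triggers a defeater, so does every finite superset of $X$.
2. If the names in $X$ lie in $C$, then $X$ triggers $\langle Y\rangle_C$ iff $X\vDash Y$.
3. $X$ triggers a member of $\mathrm{Ans}(Q)$ iff $X\vDash A$ for some $A\in dQ$.

### 3.3. Rules for E-wffs in $\mathsf{QC}^?$

The calculus $\mathsf{QC}^?$ adds the rules of Figure 1 to $\mathsf{QC}$.

---

**Figure 1. Erotetic and structural rules.** Here $C$ is the set of names in $X$, $Q$ and $Q'$. Each $A_B$ is a member of $dQ$. Each $Y_B$ is a nonempty proper subset of $dQ$, given by a finite list or by a selection from $Q$.

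$$\frac{X\vdash{!Q}}{X\vdash_{\mathrm{Ans}(Q)}Q}\ (?_e)$$

$$\frac{X,{!Q}\vdash{!Q'}\qquad X,B\vdash A_B\ \ \text{for each }B\in d_CQ'}{X\mid Q\vdash^r_{\mathrm{Ans}(Q)}Q'}\ (?_r)$$

$$\frac{X,{!Q}\vdash{!Q'}\qquad X,B\vdash Y_B\ \ \text{for each }B\in d_CQ'}{X\mid Q\vdash^g_{\{\langle Y_B\rangle_C\,:\,B\in d_CQ'\}}Q'}\ (?_g)$$

$\mathsf{LW}$: add a d-wff to the set $X$ in an erotetic sequent.

$\mathsf{DE}$: add finitely many defeaters to the set $\mathbf S$ in an erotetic sequent.

---

Every rule has finitely many premises and decidable provisos. The rules $?_e$ and $?_r$ adapt Millson's introduction rules, and $?_g$ develops his suggestion of replacing answers by sets of answers. Its distinctive feature is that the sets used in the premises become the defeaters of the conclusion. Corollary 2 below shows why defeaters have to depend on the derivation in some such way.

**Definition 7 (Derivation, Proof).** As in Millson (2020), a *derivation* is a finite tree built by the rules, and a *proof* is a derivation containing no defeated sequent. Declarative sequents are never defeated.

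A derivation of an erotetic sequent consists of derivations in $\mathsf{QC}$, one application of $?_e$, $?_r$ or $?_g$, and then applications of $\mathsf{LW}$ and $\mathsf{DE}$. The last two rules preserve defeat downward. Hence:

**Fact 3.** A derivation is a proof iff its end-sequent is undefeated.

## 4. Main Results

### 4.1. Soundness and completeness

We first record what derivability guarantees, whether or not the sequent is defeated.

**Lemma 3.**

1. *If $X\vdash_{\mathbf S}Q$ is derivable, then $X\vDash dQ$ and $\mathrm{Ans}(Q)\subseteq\mathbf S$.*
2. *If $X\mid Q\vdash^r_{\mathbf S}Q'$ is derivable, then $X\mid Q\twoheadrightarrow_rQ'$ and $\mathrm{Ans}(Q)\subseteq\mathbf S$.*
3. *If $X\mid Q\vdash^g_{\mathbf S}Q'$ is derivable, then $X,{!Q}\vDash{!Q'}$. Moreover, for each $B\in dQ'$ there is a nonempty $Y\subsetneq dQ$ such that $X,B\vDash Y$, and every finite $Z$ with $Z\vDash Y$ triggers a member of $\mathbf S$.*

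*Proof.* The rules $\mathsf{LW}$ and $\mathsf{DE}$ preserve all these properties, so we need only check the three erotetic rules. Item (1) and the condition $X,{!Q}\vDash{!Q'}$ follow from Lemma 2 and Fact 1(2).

For the rest, write a given $B\in dQ'$ as $\pi B_0$, with $B_0\in d_CQ'$ and $\pi\in\mathrm{Fix}(C)$. This $\pi$ fixes $X$ and permutes $dQ$.

For $?_r$, the premise $X,B_0\vdash A_{B_0}$ gives $X,B\vDash\pi A_{B_0}$, and $\pi A_{B_0}\in dQ$.

For $?_g$, put $Y=\pi Y_{B_0}$. This is a nonempty proper subset of $dQ$, and $X,B\vDash Y$. If $Z\vDash Y$, then $\pi^{-1}Z\vDash Y_{B_0}$. By Lemma 2, $Z$ triggers $\langle Y_{B_0}\rangle_C$. ∎

**Theorem 1 (Soundness and Completeness of $\mathsf{QC}^?$).** *Let $X$ be a finite set of d-wffs and let $Q,Q'$ be questions.*

1. *$X$ evokes $Q$ iff $X\vdash_{\mathbf S}Q$ is provable for some $\mathbf S$.*
2. *$X\mid Q\twoheadrightarrow_rQ'$ iff $X\mid Q\vdash^r_{\mathbf S}Q'$ is derivable for some $\mathbf S$.*
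3. *$X\mid Q\twoheadrightarrow_{sr}Q'$ iff $X\mid Q\vdash^r_{\mathbf S}Q'$ is provable for some $\mathbf S$.*
4. *$X\mid Q\twoheadrightarrow_gQ'$ iff $X\mid Q\vdash^g_{\mathbf S}Q'$ is derivable for some $\mathbf S$.*
5. *If $X\mid Q\vdash^g_{\mathbf S}Q'$ is provable for some $\mathbf S$, then $X\mid Q\twoheadrightarrow_sQ'$. The converse holds whenever $Q$ has width at most one, whatever the width of $Q'$.*

*In (1)–(3), one may take $\mathbf S=\mathrm{Ans}(Q)$.*

*Proof.* *Soundness.* Items (2) and (4) follow directly from Lemma 3. In (1) and (3), the sequent is undefeated and $\mathrm{Ans}(Q)\subseteq\mathbf S$. Fact 2(3) then supplies the remaining condition, that $X$ entails no direct answer to $Q$. In (5), $X$ triggers no member of $\mathbf S$. So the sets $Y$ provided by Lemma 3(3) satisfy $X\nvDash Y$.

*Completeness.* In (1)–(3), the semantic conditions and Lemma 2 provide derivations of the premises of $?_e$ or $?_r$. In (1) and (3), the conclusion is undefeated by Fact 2(3), so Fact 3 gives a proof.

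In (4) and (5), the premise $X,{!Q}\vdash{!Q'}$ is derivable. Let $C$ be as in Figure 1, and consider each $B\in d_CQ'$.

For (4), choose $Y\subsetneq dQ$ with $X,B\vDash Y$, and choose $A\in dQ\setminus Y$. The set $Y_B=dQ\setminus\{A\}$ is nonempty and proper, and it is presented by Lemma 1(1). Since $X,B\vDash Y_B$, Lemma 2 provides the premise required by $?_g$.

For (5), choose a nonempty $Y\subsetneq dQ$ with $X,B\vDash Y$ and $X\nvDash Y$. Apply Lemma 1(2), with $C_0$ consisting of $C$ and the names in $B$. We obtain a presented set $Y_B=\pi Y$, where $\pi$ fixes $X$ and $B$ and permutes $dQ$. Thus $Y_B$ is a nonempty proper subset of $dQ$, with $X,B\vDash Y_B$ and $X\nvDash Y_B$. Lemma 2 provides the premises of $?_g$. By Fact 2(2), $X$ triggers none of the defeaters $\langle Y_B\rangle_C$. The derivation is therefore a proof. ∎

For propositional $X$, $Q$ and $Q'$, only propositional rules and finite sets are needed. Provability of a given sequent in that fragment is decidable, since there are finitely many candidates for its single erotetic inference. The cut rule for regular implication also carries over, at every width.

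**Corollary 1 (Cut).** *If $X\mid Q\vdash^r_{\mathbf S}Q'$ and $Z\mid Q'\vdash^r_{\mathbf T}Q''$ are derivable, so is $X\cup Z\mid Q\vdash^r_{\mathbf S\cup\mathbf T}Q''$. It is provable if it is undefeated.*

*Proof.* Regular implication is monotonic and transitive, so $X\cup Z\mid Q\twoheadrightarrow_rQ''$. Theorem 1(2) gives a derivation with defeater set $\mathrm{Ans}(Q)$, which is contained in $\mathbf S$ by Lemma 3. Apply $\mathsf{DE}$ and Fact 3. ∎

### 4.2. Complexity and the limits of defeasible calculi

We now show that the restriction in Theorem 1(5) is forced. Write $M'\le_QM$ if every direct answer to $Q$ that is true in the model $M'$ is also true in the model $M$.

**Lemma 4.** *Suppose that $X\vDash{!Q}$ and that $X\cup\{B\}$ has a model. Then $B$ narrows $Q$ given $X$ iff $X$ has a model $M$ such that no $M'\le_QM$ is a model of $X\cup\{B\}$.*

*Proof.* ($\Rightarrow$) Let $Y$ witness the narrowing, and take a model $M$ of $X$ in which all members of $Y$ are false. They are false in every $M'\le_QM$, so no such $M'$ satisfies $X\cup\{B\}$.

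($\Leftarrow$) Let $Y$ be the set of answers false in $M$. Then $X\nvDash Y$ and $X,B\vDash Y$. The set $Y$ is nonempty because $X\cup\{B\}$ has a model. It is proper because $M$ satisfies $!Q$. ∎

This lemma connects narrowing with minimal-model reasoning. The bounds below have analogues for circumscription, due to Eiter and Gottlob (1993) in the propositional case and Schlipf (1987) over countable models. We do not use their results.

Recall that $\mathsf{DP}$ is the class of differences of two $\mathsf{NP}$ sets, and that a set is *d.c.e.* if it is a difference of two c.e. sets. We use the following standard facts.

- Validity is $\mathsf{coNP}$-complete in propositional logic and $\Sigma^0_1$-complete in first-order logic. Hence "$F$ is valid and $G$ is not" is $\mathsf{DP}$-complete and d.c.e.-complete, respectively (cf. Papadimitriou and Yannakakis, 1984).
- Truth of quantified Boolean formulas $\exists\bar p\,\forall\bar q\,\varphi$ is $\Sigma^p_2$-complete (Stockmeyer, 1976).
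- If $W_k$ is the $k$th c.e. set, then $\{k:W_k\text{ is finite}\}$ is $\Sigma^0_2$-complete (Rogers, 1967).
- Every $\Sigma^1_2$ set of numbers has the form $\{k:\text{for some }\alpha\in\mathbb N^{\mathbb N},\ T(k,\alpha)\text{ has no infinite branch}\}$. Here $T(k,\alpha)$ is a tree of finite sequences, computable uniformly from $k$ and $\alpha$ (Rogers, 1967).

Let $\mathrm{RA}$ be the conjunction of the axioms of Robinson arithmetic, with a name $a$ for zero. We write $x+1$ and $x+2$ for the successor and double successor. This theory proves every true $\Sigma_1$ sentence, including the distinctness of the numerals. It also proves that each nonzero element is a successor.

**Theorem 2 (Complexity).** *For finite $X$, the five relations are many-one complete for the following classes, with polynomial-time reductions in the propositional column. Here $Q$ is the evoked or implying question.*

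| Relation | Propositional | First-order, $Q$ of width $\le1$ | First-order, any $Q$ |
|---|---|---|---|
| regular; general | $\mathsf{coNP}$ | $\Sigma^0_1$ | $\Sigma^0_1$ |
| evocation; strong regular | $\mathsf{DP}$ | d.c.e. | d.c.e. |
| strong | $\Sigma^p_2$ | $\Sigma^0_2$ | $\Sigma^1_2$ |

*The lower bounds in the last row hold with $Q'$ of the form $?\{H,\neg H\}$ for a sentence $H$. They hold with $X=\emptyset$, with $Q=?\{Px\}$, and with $Q=?\{Rxy\}$, respectively.*

*Proof.* **Upper bounds.** In the propositional case, regular and general implication are polynomial-size conjunctions of disjunctions of entailments. For general implication, only the sets $dQ\setminus\{A\}$ need be tried. Both relations are therefore in $\mathsf{coNP}$. Evocation and strong regular implication each conjoin a $\mathsf{coNP}$ condition with an $\mathsf{NP}$ condition. For strong implication, guess a set $Y$ for each $B$ and check the guesses with an $\mathsf{NP}$ oracle.

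In the first-order case, derivability and defeat are c.e. So Theorem 1 gives the first row and, with $\mathbf S=\mathrm{Ans}(Q)$, the second. At width at most one, strong implication says that some derivation has a suitable undefeated end-sequent, which is a $\Sigma^0_2$ condition.

For arbitrary width, code a model by the set of sentences true in it. The codes form an arithmetical class, so $Z\vDash Y$ is $\Pi^1_1$ in $Y$. The condition "for each $B$ there is a nonempty $Y\subsetneq dQ$ with $X,B\vDash Y$ and $X\nvDash Y$" is then $\Sigma^1_2$.

**Lower bounds in the first two rows.** Given sentences $F$ and $G$, let $p$ be a new atom. The empty set evokes

$$?\{F\wedge(G\vee p),\ F\wedge(G\vee\neg p)\}$$

iff $F$ is valid and $G$ is not. Next let $X=\emptyset$, $Q=?\{G\vee p,G\vee\neg p\}$ and $Q'=?\{F\wedge p,F\wedge\neg p\}$. Each answer to $Q'$ entails an answer to $Q$, the sentence $!Q$ is valid, and $!Q'$ is equivalent to $F$. So regular and general implication each hold iff $F$ is valid. Strong regular implication holds iff, in addition, $G$ is not valid. These reductions serve for all three columns.

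In the remaining cases $Q'=?\{H,\neg H\}$, so $!Q'$ is valid. Strong implication then holds iff both $H$ and $\neg H$ narrow $Q$.

**Case 1: propositional questions.** Given $\exists p_1\dots p_n\forall\bar q\,\varphi$, take a new atom $p_0$ and put

$$X=\emptyset,\qquad Q=?\{p_0,\neg p_0,\dots,p_n,\neg p_n\},\qquad H=p_0\wedge\varphi.$$

The set $\{p_0\}$ shows that $H$ narrows $Q$. Also, $!Q$ is valid and $\neg H$ has a model. We have $M'\le_QM$ iff the two models agree on $p_0,\dots,p_n$. By Lemma 4, $\neg H$ narrows $Q$ iff some assignment to $p_0,\dots,p_n$ makes $H$ true for all values of $\bar q$. This holds iff the given formula is true.

**Case 2: $Q=?\{Px\}$.** Given $k$, compute a $\Sigma_1$ formula $\varphi_k(x)$ that defines $W_k$ in $\mathbb N$. Let $b$ be a name other than $a$, and put

$$X=\{\mathrm{RA},\ Pa\vee Pb,\ \forall x(\varphi_k(x)\to P(x+2))\},\qquad H=\neg Pb\wedge\exists x\,\neg P(x+2).$$

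Then $X\vDash{!Q}$ and $X,H\vDash Pa$. Consider $\mathbb N$ with $P=\mathbb N\setminus\{0\}$, with $b$ denoting $1$, and with all numbers named. It satisfies $X$, $\neg Pa$ and $\neg H$. So $H$ narrows $Q$, and Lemma 4 applies to $\neg H$. We show that $\neg H$ narrows $Q$ iff $W_k$ is finite.

Suppose that $W_k$ is finite. Let $M$ be $\mathbb N$ with exactly one name for each number, with $b$ denoting $1$, and with $P=\{0\}\cup\{n+2:n\in W_k\}$. This is a model of $X$ in which $Pb$ is false and only finitely many answers are true. Let $M'\le_QM$ be a model of $X$. Then $Pb$ is false in $M'$. The extension of $P$ in $M'$ is finite, since each of its elements has a name. The numerals denote distinct elements, so $\exists x\neg P(x+2)$ holds in $M'$. Thus $M'$ satisfies $H$, and Lemma 4 shows that $\neg H$ narrows $Q$.

Suppose that $W_k$ is infinite, and let $M$ be any model of $X$. We find a model $M'\le_QM$ of $X\cup\{\neg H\}$. If $M$ satisfies $\neg H$, take $M'=M$. Otherwise, the set $K$ of names $c$ with $Pc$ true in $M$ contains $a$ but not $b$. It is infinite, because $\mathrm{RA}$ proves $\varphi_k$ of the numeral of each member of $W_k$.

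Let $M'$ be $\mathbb N$ with $P=\mathbb N\setminus\{1\}$. Let $a$ denote $0$, let the other names in $K$ denote exactly the numbers greater than $1$, and let all names outside $K$ denote $1$. This is a model of $X\cup\{\neg H\}$ with the same true answers as $M$. By Lemma 4, $\neg H$ does not narrow $Q$.

**Case 3: $Q=?\{Rxy\}$.** Let $E$ be a $\Sigma^1_2$ set, given by trees $T(k,\alpha)$ as above. Treat $\alpha$, $f$ and $g$ as new unary function symbols. Compute from $k$ a formula $\psi_k(x,y)$ which says in $(\mathbb N,\alpha)$ that $x$ and $y$ code nodes of $T(k,\alpha)$ and that $y$ immediately extends $x$. Let $\theta$ be

$$\mathrm{RA}\ \wedge\ \forall x\neg Rxx\ \wedge\ \forall x\,R(f(x+1),f(x))\ \wedge\ \forall x\forall y\big(\psi_k(x,y)\to R(g(x),g(y))\big).$$

An *infinite walk* is a sequence $d_0\,R\,d_1\,R\,d_2\cdots$, with repetitions allowed. We first use the familiar device of excluding nonstandard numbers by well-foundedness to prove:

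$(**)$ $k\in E$ iff $\theta$ has a model with no infinite walk.

If $\alpha$ witnesses $k\in E$, take $(\mathbb N,\alpha)$ with all numbers named, $f(n)=2n$ and $g(n)=2n+1$. Let $R$ be the least relation satisfying the last two conjuncts of $\theta$. A walk either descends through the even numbers or follows a branch of the tree through the odd numbers. So $R$ is irreflexive and every walk is finite.

Conversely, let a model of $\theta$ have no infinite walk. An element that is not the value of a numeral has a predecessor of the same kind. Such an element would begin an infinite chain of predecessors, whose image under $f$ would be an infinite walk. So the arithmetic of the model is standard. An infinite branch of $T(k,\alpha)$ would give an infinite walk through $g$, so $k\in E$. This proves $(**)$.

Now put

$$H=\exists x\exists y\,Rxy\ \wedge\ \forall x\forall y\,(Rxy\to\exists z\,Ryz),\qquad X=\{\theta\vee H\}.$$

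Both $\theta$ and $H$ entail $!Q$. Let $Y$ be the set of answers $Rcd$ with $c$ and $d$ distinct names. Since $\theta$ makes $R$ nonempty and irreflexive, $X,\neg H\vDash Y$. A model with one name per element, in which $R$ consists of a single loop, satisfies $H$ and no member of $Y$. So $\neg H$ narrows $Q$, and Lemma 4 applies to $H$.

For any model $M$, some $M'\le_QM$ satisfies $H$ iff $M$ has an infinite walk. Indeed, if such an $M'$ exists, it has an infinite walk. Choose names $c_0,c_1,\dots$ for the elements of that walk. All the sentences $Rc_ic_{i+1}$ are true in $M'$, and hence in $M$. Conversely, suppose that $c_0,c_1,\dots$ name an infinite walk in $M$. Let $M'$ have domain $N$, with each name denoting itself and $R=\{(c_i,c_{i+1}):i\in\mathbb N\}$. Then $M'\le_QM$ and $M'$ satisfies $H$.

Every model of $H$ is a model of $X$. So by Lemma 4, $H$ narrows $Q$ iff $X$ has a model with no infinite walk. Such a model falsifies $H$ and therefore satisfies $\theta$. By $(**)$, $X\mid Q\twoheadrightarrow_sQ'$ iff $k\in E$. ∎

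Theorem 2 constrains other calculi as well as ours. Say that a calculus *prescribes its defeaters* for a relation if a computable map assigns to each triple $(X,Q,Q')$ a single sequent, defeater set included, that is derivable and undefeated exactly when the relation holds. Theorem 1(3) does this for $\twoheadrightarrow_{sr}$.

**Corollary 2 (Limits).**

1. *No calculus with finite derivations and an arithmetical proof relation is sound and complete for strong e-implication, even for the fixed implying question $?\{Rxy\}$.*
2. *No calculus in which derivability and defeat are c.e. prescribes its defeaters for strong e-implication, even for the fixed implying question $?\{Px\}$.*
3. *Unless the polynomial hierarchy collapses, no calculus in which derivability and defeat are in $\mathsf{coNP}$ prescribes its defeaters for propositional strong e-implication by a polynomial-time map.*

*Proof.* In (1), the $\Sigma^1_2$-complete set of Theorem 2 would be arithmetical. In (2), a $\Sigma^0_2$-complete set would be d.c.e., and hence $\Delta^0_2$. In (3), we would have $\Sigma^p_2\subseteq\mathsf{DP}\subseteq\mathsf P^{\mathsf{NP}}$. ∎

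## 5. Example

We formalize a variant of the broken-vase story in Millson (2020). Read $Vx$ as "$x$ broke the vase" and $Sx$ as "$x$ wears sandals". Let $Q=?\{Vx\}$, and suppose that an agent's information is

$$X=\{\exists xVx,\ \forall x(Vx\to Sx),\ \forall x\forall y(Sx\wedge Sy\to x=y)\}.$$

No names occur here. So one name, $e=n_0$, stands in for all the others, and $\mathrm{Ans}(Q)=\{\langle\{Ve\}\rangle_\emptyset\}$. The set $X$ does not trigger this defeater, and $?_e$ shows that $X$ evokes $Q$. The agent may then turn to the question of who wears sandals:

$$\frac{X,\exists xVx\vdash\exists xSx\qquad X,Se\vdash Ve}{X\mid{?\{Vx\}}\vdash^r_{\mathrm{Ans}(Q)}{?\{Sx\}}}\ (?_r)$$

If it later learns $Sb$ and adds this by $\mathsf{LW}$, a permutation taking $b$ to $e$ shows that the sequent is defeated.

Now suppose that the agent knows only $Z=\{\exists xVx\}$ and considers asking whether $a$ broke the vase. This inference is not regular. In fact, $Z\cup\{\neg Va\}$ entails no finite set of answers to $Q$. Let $\sigma$ be the selection with $C=\{a\}$, $Y_0=\emptyset$, $m=1$ and $\Theta_0=\{Vx\}$. Then $[\sigma]=dQ\setminus\{Va\}$, and $\tau_{\{a\}}(\sigma)$ is equivalent to $\forall xVx\vee\exists x(x\ne a\wedge Vx)$. We obtain

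$$\frac{Z,\exists xVx\vdash Va\vee\neg Va\qquad Z,Va\vdash Va\qquad \dfrac{Z,\neg Va\vdash\tau_{\{a\}}(\sigma)}{Z,\neg Va\vdash[\sigma]}}{Z\mid{?\{Vx\}}\vdash^g_{\{\langle\{Va\}\rangle_{\{a\}},\ \langle[\sigma]\rangle_{\{a\}}\}}{?\{Va,\neg Va\}}}\ (?_g)$$

Two-element models show that $Z$ triggers neither defeater, so the implication is strong. Learning $\neg Vb$, for another name $b$, leaves the proof standing. Learning $\neg Va$ defeats it, although the agent still does not know who broke the vase.

## 6. Conclusion

For finite sets of first-order premises, over models in which every object is named, $\mathsf{QC}^?$ captures evocation and regular, strong regular, and general e-implication. It captures strong e-implication when the implying question has width at most one. Corollary 2 shows that the restriction cannot be lifted by any calculus with finite, arithmetically definable proofs. It also explains why our defeaters are gathered from the derivation and not fixed beforehand.

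Two directions seem worth pursuing. First, our sequents have no erotetic side formulas, and an agent with several open questions would need rules for them. Example 1 shows that such rules must keep track of which question is doing the implying. Second, the first-order lower bounds for strong implication use arithmetic. It would be useful to know in which decidable fragments of first-order logic strong implication is itself decidable, since these are the natural settings for automated inquiry.

## References

Cordes, M. (2021). Calculizing classical inferential erotetic logic. *Review of Symbolic Logic*, 14.

Eiter, T., and Gottlob, G. (1993). Propositional circumscription and extended closed-world reasoning are $\Pi^p_2$-complete. *Theoretical Computer Science*, 114.

Friedman, J. (2020). The epistemic and the zetetic. *Philosophical Review*, 129.

Leifman, M. H. (2025). *Erotetic Matrices: A Decision Procedure for Erotetic Implication*. Thesis, Emory University.

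Meheus, J. (2001). Adaptive logics for question evocation. *Logique et Analyse*, 173–175.

Millson, J. (2019). A cut-free sequent calculus for defeasible erotetic inferences. *Studia Logica*, 107. arXiv:1811.06883.

Millson, J. (2020). A defeasible calculus for zetetic agents. *Logic and Logical Philosophy*. DOI: 10.12775/LLP.2020.019. We cite the author's manuscript on arXiv.

Papadimitriou, C. H., and Yannakakis, M. (1984). The complexity of facets (and some facets of complexity). *Journal of Computer and System Sciences*, 28.

Piazza, M., and Pulcini, G. (2017). Unifying logics via context-sensitiveness. *Journal of Logic and Computation*, 27.

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Schlipf, J. S. (1987). Decidability and definability with circumscription. *Annals of Pure and Applied Logic*, 35.

Stockmeyer, L. J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science*, 3.

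Troelstra, A. S., and Schwichtenberg, H. (2000). *Basic Proof Theory* (2nd ed.). Cambridge University Press.

Wiśniewski, A. (1994). Erotetic implications. *Journal of Philosophical Logic*, 23, 173–195.

Wiśniewski, A. (1995). *The Posing of Questions*. Kluwer.

Wiśniewski, A. (2013). *Questions, Inferences, and Scenarios*. College Publications.

Wiśniewski, A. (2016). An axiomatic account of question evocation: The propositional case. *Axioms*, 5.
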